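# The Optimal Gain for Multi-Agent Tracking of a Target with Unknown Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive graph neural network (GNN) controllers can track an unknown target, but their sufficient gain conditions grow rapidly with the network. This paper determines how much gain is needed. We consider $N$ second-order agents with bounded disturbances on a known connected graph. Each agent has $p$ ultimately bounded internal states, including its adaptive weights, a common clock, and noise-free access to its $k$-hop neighborhood. One agent measures a bounded target with unknown Lipschitz dynamics in three or more dimensions, and the farthest agent is $D$ hops from it. For a fixed small ultimate error and $p$ above a graph-independent constant, the least Lipschitz gain of any protocol has order
$$1+\frac{D}{k\log(Np)}.$$
Thus, for fixed $k$, a fixed gain and a fixed number of states per agent suffice exactly when $D=O(\log N)$. The upper bound uses node-specific weights learned online without persistence of excitation. The lower bound holds for every architecture and update law in this class. On binary trees with $k=1$ and fixed gain, symmetric protocols need polynomially many states per agent, whereas a constant number suffices for node-specific protocols.

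## I. Introduction

In distributed target tracking, most agents do not see the target. Information reaches them through other agents, and bounded feedback gains limit how quickly it travels. A network can respond by raising its gains or by learning to predict the target. The scalability of learning-based tracking depends on how far prediction can replace gain.

Fallin, Nino, Patil, Bell, and Dixon [1] introduced GNN observers and controllers whose weights adapt online under Lyapunov-based laws. They allow each node its own weights and couple these weights by consensus. They also give gain conditions that can be checked from the number of agents alone. With their topology-free eigenvalue estimates, the sufficient observer gain grows at least as $N^8$. Their simulations favor message passing, but their analysis does not show whether the gain must grow, or what additional layers, additional weights, or distinct weights can achieve.

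Other tracking results rest on different hypotheses. The observers in [2], [3] assume a known regressor for the target. The controller in [4] uses a signum function and so has no finite Lipschitz constant. Known limits on scalability concern linear feedback [5], [6] or homogeneous chains subject to disturbances [7]. Tradeoffs among population, memory, and delay are examined in [8] for disturbance-rejection testbeds. Depth and width bounds for GNNs on static problems appear in [9], and [10] relates the prediction horizon of a chaotic signal to the length of its record. To our knowledge, no earlier result identifies the optimal gain over all nonlinear learning protocols.

In this work, the *gain* is the Lipschitz constant of an agent's entire right-hand side, including its observer and update law. We consider a bounded target with unknown Lipschitz dynamics in $\mathbb R^n$, $n\ge3$, measured by one agent. The graph is known, the agents share a clock, measurements are noise-free, disturbances are bounded, and internal states must be ultimately bounded. For a fixed small ultimate error and $p$ above a graph-independent constant, we prove that the optimal gain satisfies
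$$K^*\asymp 1+\frac{D}{k\log(Np)}.\tag{1}$$
For fixed $k$ and $p$, this is of order $N/\log N$ on a path, $\sqrt N/\log N$ on a square grid, and $1$ on a complete binary tree or an expander. Only the total memory $Np$ enters (1), because agents can store different parts of one model. Corollary 2 shows that treating the agents symmetrically can forfeit this advantage.

The upper bound divides a predictor among the agents. The predictor uses localized basis functions, in the tradition of [11], [12]. The difficulty is to query it, train it, and deliver its output to all depths at once with a bounded number of states per agent. Our filters for this purpose draw on mistuning [13], [14] and on the prediction of band-limited signals [15].

For the lower bound, counting states is not enough. Without noise, one real state can store arbitrarily many bits, and a fast observer can read the target's future from the low-order digits of its state. We construct a Lipschitz target that performs ever longer chains of table lookups, each supplying the address of the next. We then combine a propagation estimate of Lieb–Robinson type [16] with a hybrid argument like those used for bounded-space computation and for random oracles with advice [17], [18].

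## II. Preliminaries

### A. Notation

All vector norms are maximum norms, and a complex state counts as two real states. Let $[M]\triangleq\{0,\dots,M-1\}$ and $a_\pm\triangleq\max\{\pm a,0\}$. Constants $C$ depend only on the spatial dimension $n$ and may change from line to line. Constants $C_\varepsilon$ may also depend on a parameter $\varepsilon$. A Lipschitz map on a subset of a Euclidean space extends to the whole space with the same constant, by McShane's theorem applied to each component.

Sequences $u[m]$ vanish for $m<0$, and $\zeta$ denotes the delay, $(\zeta u)[m]=u[m-1]$. For a filter $T=\sum_mT[m]\zeta^m$, define the submultiplicative norms
$$\|T\|_1\triangleq\sum_m|T[m]|,\qquad \|T\|_*\triangleq\sum_m(1+|m|)|T[m]|.$$
Suppose that $T(1)=1$, that $u$ and $x$ are bounded, and that $\|x[m+1]-x[m]\|\le2\tau$ for $m\ge0$. Then
$$\limsup_m\|(Tu-x)[m]\|\le\|T\|_*\Big(2\tau+\limsup_m\|(u-x)[m]\|\Big).\tag{2}$$

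### B. Graphs

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes and a distinguished *root*. Let $\bar{\mathcal N}_i^k$ be the set of nodes within $k$ hops of $i$, including $i$. The *depth* $r_i$ of node $i$ is its distance from the root, and $D\triangleq\max_ir_i$.

Fix a breadth-first spanning tree and a branch of length $D$, called the *spine*. Joining all nodes within $k$ hops produces a graph of depth $\lceil D/k\rceil$. It therefore suffices to prove both bounds in (1) for $k=1$.

## III. Message-Passing Architecture

This section develops two linear components that move vectors in $\mathbb C^d$, $d\triangleq2n$, through the graph.

### A. Clocked Stages

Let $0<\tau\le\varepsilon\le1/16$, and call $[m\tau,(m+1)\tau]$ period $m$. For $s=1,2,3$, let $\beta_s$ be a continuous $\tau$-periodic function with values in $[0,C/\tau]$. It is supported in the $s$th third of each period and has integral one over a period. Define
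$$\omega_j\triangleq e^{2\pi\mathrm i\sqrt2\,j},\qquad E_j(\zeta)\triangleq\left(\frac{1-\varepsilon\omega_j}{1-\varepsilon\omega_j\zeta^3}\right)^2 .$$

**Lemma 1.** *Let $j\ge1$, and let $B$ be a polynomial of degree at most two. There is a linear system with six registers in $\mathbb C^d$, started at zero, with the following properties.*

1. *If its input equals $u[m]$ during the first third of each period $m$, then its output equals $(\zeta BE_ju)[m]$ during the first two thirds.*
2. *Its Lipschitz constant is at most $C_\varepsilon(1+\|B\|_1)/\tau$.*
3. *Its states are ultimately bounded by $C_\varepsilon(1+\|B\|_1)\limsup_m\|u[m]\|$.*

*Proof:* See the Appendix. ∎

We call this system a *stage* with index $j$ and numerator $B$. A Lipschitz flow cannot overwrite a register in finite time, and $E_j$ describes the resulting leakage. The phases $\omega_j$ prevent this leakage from accumulating.

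**Lemma 2.** *For every finite interval $I$ of indices, $E_I\triangleq\prod_{j\in I}E_j$ satisfies $E_I(1)=1$ and*
$$|(E_I-1)[m]|\le C\varepsilon2^{-m}\qquad(m\ge0).$$

*Proof:* See the Appendix. ∎

### B. Broadcast Without Accumulated Lag

Each stage adds one period of delay, but agents at all depths need the same estimate at the same time. The next lemma compensates for this delay with one stage per hop and one common prefilter.

**Lemma 3.** *There are an absolute even integer $\kappa\ge2$ and complex numbers $c_1,c_2,\dots$ of modulus $4$ with the following property. For every $D\ge1$, there is a polynomial $\Pi$ of degree at most $2\kappa D$, with $|\Pi|\le2$ on the unit circle, such that*
$$W_r\triangleq\zeta^{-\kappa D}\,\Pi(\zeta)\prod_{j=1}^r\zeta\big(1-c_j(1-\zeta)\big)$$
*satisfies $W_r(1)=1$ and $\|W_r\|_*\le C$ for $0\le r\le D$.*

*Proof:* See the Appendix. ∎

## IV. Problem Formulation

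### A. System Dynamics and Network Topology

Let $Q_i\triangleq(q_i,\dot q_i)\in\mathbb R^{d}$. The target and the agents obey
$$\ddot q_0=f(Q_0),\qquad \ddot q_i=h_i(t)+u_i\quad(i\in V).$$

**Assumption 1.** The unknown map $f$ is $1$-Lipschitz, and $\|Q_0(t)\|\le1$ for all $t\ge0$.

**Assumption 2.** The unknown signals $h_i$, which represent interactions and disturbances, are measurable and satisfy $\|h_i(t)\|\le1$.

**Assumption 3.** Every agent knows its own state, and only the root measures $Q_0$. We set $b_i=1$ at the root and $b_i=0$ elsewhere.

Each component of $f(Q_0(t))$ varies by at most $2$, and its time average tends to zero. Hence $\|\dot Q_0\|\le2$.

A *protocol* of order $p\ge1$, radius $k\ge1$, and gain $K\ge1$ consists of prescribed initial states $z_i(0)\in\mathbb R^p$ and laws
$$(u_i,\dot z_i)=F_i\big(t,(Q_j,z_j)_{j\in\bar{\mathcal N}_i^k},\,b_iQ_0\big).\tag{3}$$
Each $F_i$ is continuous, and is $K$-Lipschitz jointly in its arguments other than $t$. The maps may depend on $G$ and $i$, but not on $f$.

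The vector $z_i$ contains all estimates and adaptive weights, and $k$ accounts for instantaneous message-passing layers. A locally Lipschitz design fits (3) by extension from any compact set that contains its trajectories.

### B. Objective

A protocol is *$\delta$-accurate* if
$$\limsup_{t\to\infty}\|Q_i(t)-Q_0(t)\|\le\delta,\qquad\limsup_{t\to\infty}\|z_i(t)\|\le1\tag{4}$$
for every $i\in V$, all initial states $Q_j(0)$, and all targets and disturbances satisfying Assumptions 1 and 2. Our objective is to determine the infimum $K^*=K^*(G,p,k,\delta)$ of the gains of such protocols.

*Remark 1.* The size of the bound on $z_i$ matters little. The lower bound remains valid when $1$ is replaced by $2^{Np}$.

## V. Control Synthesis

Let $k=1$. The parameter $\varepsilon$ will be chosen small in terms of $n$ and $\delta$, and $p$ will be at least a constant $p_0(n,\varepsilon)$. All internal states start at zero. Set
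$$S\triangleq(4+3\kappa)D,\quad \ell\triangleq2S,\quad\tau\triangleq\min\left\{\varepsilon,\frac{\log(Np)}{4d\ell}\right\},\quad w\triangleq\varepsilon e^{-\ell\tau}.\tag{5}$$
The network will learn to predict $x[m]\triangleq Q_0(m\tau)$ exactly $\ell$ periods ahead.

### A. Observer Design

Let $\mathcal A\triangleq w\mathbb Z^d\cap[-3,3]^d$. For $a\in\mathcal A$, define
$$\psi_a(y)\triangleq\prod_{s=1}^d\big(1-|y_s-a_s|/w\big)_+ .$$
These functions sum to one on $[-2,2]^d$, and
$$\sum_a|\psi_a(y)-\psi_a(y')|\le2d\|y-y'\|/w.\tag{6}$$
By (5), $|\mathcal A|\le(7/w)^d\le(7/\varepsilon)^d(Np)^{1/4}$ and $w\ge\varepsilon(Np)^{-1/8}$.

Each $a\in\mathcal A$ has a weight $\theta_a\in\mathbb R^d$, stored by a single agent $i(a)$, its *owner*. For sufficiently large $p_0$, owners can be assigned as follows, using at most $p/2$ states of any agent.

- **Case A: $D\le\sqrt{Np}$.** Some depth $r\ge1$ contains at least $N/(2D)$ agents. Together they can store at least $Np/(8dD)\ge|\mathcal A|$ weights. Choose all owners at this depth.
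- **Case B: $D>\sqrt{Np}$.** Since $D\ge|\mathcal A|$, choose distinct non-root agents of the spine as owners. In this case,
$$\tau\le\log(Np)/\sqrt{Np}\le\varepsilon w.\tag{7}$$

Let $J\le|\mathcal A|$ be the number of owners. Signals follow the routes below, with one stage per hop. Stages are indexed consecutively along each route, starting from the sampler, and have numerator $1$ unless another is specified. A *loop* is a chain of stages that runs out and back along the spine and ends at the root. A loop of $2sD$ stages places at most $2s$ stages at any agent.

*1) Query.* The root samples the target by
$$\dot x_{\mathrm s}=\beta_3(t)(Q_0-x_{\mathrm s}).$$
Two copies of $x_{\mathrm s}[m]\triangleq x_{\mathrm s}(m\tau)$ pass through loops of $S$ stages. One loop has numerators $1$ and the other has numerators $\zeta^2$. Both copies then descend the tree. Taking real parts, agent $i$ obtains
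$$y_i=\zeta^{S+r_i}Y_i,\qquad y_i^-=\zeta^\ell y_i,\qquad Y_i\triangleq\operatorname{Re}\big(E_{\{1,\dots,S+r_i\}}x_{\mathrm s}\big).$$

*2) Lookup.* Owner $i$ emits $w\,o_i$, where
$$o_i\triangleq\sum_{a:\,i(a)=i}\psi_a(y_i)\theta_a .\tag{8}$$
In Case A, these signals ascend the tree and then traverse a loop of $2(D-r_i)$ stages. In Case B, they continue to the end of the spine and return to the root. Wherever routes merge, the next stage takes the mean of the incoming signals, each weighted by the number of owners that it represents.

In both cases, the contribution of owner $i$ passes through the indices $I_i\triangleq\{S+r_i+1,\dots,S+2D\}$. Write $o_i=\zeta^{S+r_i}\hat x_i$. The root receives
$$\frac wJ\,\zeta^{S+2D}P,\qquad P\triangleq\sum_iE_{I_i}\hat x_i .$$

*3) Broadcast.* Factor
$$\frac Jw\,\Pi=g^{2D}\prod_{j=1}^{2\kappa D}B_j,\qquad g\in\mathbb C,\quad\deg B_j\le1,\quad\|B_j\|_1=1.$$
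Jensen's formula, together with $1+|z|\le2\max\{1,|z|\}$ at each root $z$ of $\Pi$, gives $|g|^{2D}\le2\cdot4^{\kappa D}J/w$. Since $J\le(7/w)^d$ and $1/w\le e^{CD}/\varepsilon$, we have $|g|\le C_\varepsilon$.

The received signal passes through a loop with numerators $B_1,\dots,B_{2\kappa D}$, followed by a loop of $2D$ stages with numerator $g$. It then descends the tree, using the numerator $1-c_r(1-\zeta)$ at depth $r$. Because $S+4D+3\kappa D=\ell$, agent $i$ obtains
$$O_i=E_{I_i'}W_{r_i}\zeta^\ell P\tag{9}$$
for an interval $I_i'$ of indices. Its estimate $\hat Q_i=(\hat q_i,\hat v_i)$ of the target state obeys
$$\dot{\hat Q}_i=\beta_1(t)\big(\operatorname{Re}O_i-\hat Q_i\big).\tag{10}$$

### B. Controller Design

Each agent applies
$$u_i=\varepsilon^{-1}\big(\hat q_i-q_i+\hat v_i-\dot q_i\big).\tag{11}$$

### C. Adaptive Update Law Design

The owner $i=i(a)$ uses $y_i^-$ as a training input and $y_i$ as its label:
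$$\dot\theta_a=w\,\beta_2(t)\,\psi_a(y_i^-)\,(y_i-\theta_a).\tag{12}$$
The weights change only in the second third of a period. Thus $o_i$ is constant while a stage reads it, as Lemma 1 requires.

## VI. Stability Analysis

The signal $Y_i$ is a filtered version of the target state. The following lemma shows that it retains enough information for prediction.

**Lemma 4.** *If $\varepsilon$ is sufficiently small in terms of $n$, then $\|Y_i[m]\|\le2$ for all $m$, and $\|Y_i[m]-x[m]\|\le C\tau$ for all large $m$. Moreover, as $\min\{m,m'\}\to\infty$,*
$$\|x[m]-x[m']\|\le2\|Y_i[m]-Y_i[m']\|+o(1).$$

*Proof:* See the Appendix. ∎

**Theorem 1.** *Let $n\ge1$ and $\delta>0$. There are constants $p_0$ and $C_0$, depending only on $n$ and $\delta$, with the following property. Under Assumptions 1–3, for every connected rooted graph $G$, every $k\ge1$, and every $p\ge p_0$, there is a $\delta$-accurate protocol with gain at most*
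$$C_0\left(1+\frac D{k\log(Np)}\right).$$

*Proof:* We take $k=1$ and analyze the protocol of Section V.

*Step 1: Learning.* Fix $a\in\mathcal A$ and let $i=i(a)$. Write $\theta_a[m]\triangleq\theta_a((m+S+r_i)\tau)$ and $\psi_a[m]\triangleq\psi_a(Y_i[m])$. Integrating (12) gives
$$\theta_a[m+\ell+1]=e^{-w\psi_a[m]}\theta_a[m+\ell]+\big(1-e^{-w\psi_a[m]}\big)Y_i[m+\ell].\tag{13}$$
The weight is always a convex combination of zero and past labels, so $\|\theta_a\|\le2$. We claim that
$$\psi_a[m]\,\|\theta_a[m]-x[m+\ell]\|\le C\varepsilon\,\psi_a[m]+o(1).\tag{14}$$
If $\sum_m\psi_a[m]<\infty$, then $\psi_a[m]\to0$ and (14) follows.

Otherwise, choose a large $m_0$ with $\psi_a[m_0]>0$. Whenever $m\ge m_0$ and $\psi_a[m]>0$, we have $\|Y_i[m]-Y_i[m_0]\|\le2w$. Lemma 4 gives $\|x[m]-x[m_0]\|\le5w$, and Grönwall's inequality then gives
$$\|x[m+\ell]-x[m_0+\ell]\|\le5we^{\ell\tau}=5\varepsilon .$$
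For all these $m$, both $x[m+\ell]$ and $Y_i[m+\ell]$ lie in one ball $\mathcal B_a$ of radius $C\varepsilon$.

Consider the convex Lyapunov function $V_a\triangleq\operatorname{dist}(\theta_a,\mathcal B_a)$. By (13),
$$V_a[m+\ell+1]\le e^{-w\psi_a[m]}V_a[m+\ell]\qquad(m\ge m_0).$$
Hence $V_a\to0$, which proves (14).

*Step 2: Prediction.* In Case A, all owners have the same $Y_i$, so $\sum_a\psi_a[m]=1$. In Case B, Lemma 4 and (7) give $\|Y_i[m]-x[m]\|\le C\varepsilon w\le w$ for large $m$. At most $5^d$ grid points then have $\psi_a[m]$ or $\psi_a(x[m])$ nonzero, and these two numbers differ by at most $C\varepsilon$. Thus, in both cases, $|\sum_a\psi_a[m]-1|\le C\varepsilon$ for large $m$.

Summing (14) over the finite set $\mathcal A$ yields, for large $m$,
$$\Big\|\sum_i\hat x_i[m]-x[m+\ell]\Big\|\le C\varepsilon,\qquad\sum_i\|\hat x_i[m]\|\le C.$$
The coefficient bound in Lemma 2 is uniform in $I_i$. The second inequality therefore gives $\limsup_m\|(P-\sum_i\hat x_i)[m]\|\le C\varepsilon$, and so
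$$\limsup_m\|(\zeta^\ell P-x)[m]\|\le C\varepsilon.$$
Lemmas 2 and 3, together with (2) and (9), imply $\limsup_m\|O_i[m]-x[m]\|\le C\varepsilon$. The filter (10) averages past values of $\operatorname{Re}O_i$ with weights that decay by a factor $e$ per period. Since $\tau\le\varepsilon$,
$$\limsup_{t\to\infty}\|\hat Q_i-Q_0\|\le C\varepsilon .$$

*Step 3: Tracking.* By (11), the error $e_i\triangleq q_0-q_i$ satisfies
$$\varepsilon\ddot e_i+\dot e_i+e_i=\varepsilon(\ddot q_0-h_i)+(q_0-\hat q_i)+(\dot q_0-\hat v_i).$$
The right side is ultimately bounded by $C\varepsilon$. The transfer function to $e_i$ is $\frac{\lambda_1}{s+\lambda_1}\frac{\lambda_2}{s+\lambda_2}$, where $1\le\lambda_1\le2\le\lambda_2$. The impulse responses to $e_i$ and $\dot e_i$ have $L^1$ norms at most $1$ and $4$. Therefore $\limsup_t\|Q_i-Q_0\|\le C\varepsilon$. Fix $\varepsilon$ so that this bound is at most $\delta$.

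*Step 4: Boundedness.* By Lemma 2, all query and lookup signals are bounded by $C$. The signals in the loop with numerators $B_j$ are ultimately bounded by $C$, since $\|B_j\|_1=1$. The same holds in the next loop if $|g|\le1$.

If $|g|>1$, the $j$th signal in that loop is a delayed copy of $g^{j-2D}E_IW_0P$ for some interval $I$. It is ultimately bounded by $C$ by Lemma 3, as are the signals (9). Lemma 1 now bounds all registers ultimately by $C_\varepsilon$.

*Step 5: Order and gain.* Each agent hosts a bounded number of stages. For large $p_0$, its states other than weights therefore fit into $p/2$ coordinates.

Weighted means are $1$-Lipschitz, regardless of the node degree. Saturate $y_i$ and $\theta_a$ at $2$ in (8) and (12); this does not change the trajectories. By (6), the signal $w\,o_i$ is then $C$-Lipschitz and (12) is $C/\tau$-Lipschitz. All numerators have norm at most $C_\varepsilon$, so the protocol has gain at most $C_\varepsilon/\tau$.

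Dividing the internal states by a constant $C_\varepsilon$ enforces the second condition in (4) and changes the gain by at most that factor. Finally, (5) gives $1/\tau\le C_\varepsilon(1+D/\log(Np))$. ∎

## VII. Necessity of the Gain Condition

### A. A Family of Targets

Fix an integer $\mu\ge1$. Let $M_0\triangleq2$ and $M_l\triangleq2^{\mu+l}$ for $l\ge1$. We associate a target with every sequence of *tables* $g_l:[M_l]\to[M_{l-1}]$, $l\ge1$. The target consists of a clock and two registers.

The clock is a Duffing oscillator that spirals toward its homoclinic loop:
$$\ddot\rho=\rho-2\rho^3-H\dot\rho,\qquad H\triangleq\dot\rho^2-\rho^2+\rho^4,\qquad(\rho,\dot\rho)(0)=(\rho_0,0).$$
Let $y\triangleq\log\rho$. An interval on which $\rho$ rises from a minimum to a maximum is an *upswing*.

**Lemma 5.** *For a sufficiently small absolute constant $\rho_0\in(0,1/2]$, the following hold.*

1. *At all times, $|\dot\rho|<\rho<1$.*
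2. *The function $y$ has infinitely many successive minima $y_0>y_1>\cdots$, with $y_j-y_{j+1}\in[1/2,1]$. Its maxima exceed $y_0=\log\rho_0$.*
3. *On the upswing from $y_j$, any subinterval of $[y_j,y_0]$ of length $s$ is crossed in time at most $2s+1$.*

*Proof:* See the Appendix. ∎

Set $j_0\triangleq0$ and $j_l\triangleq j_{l-1}+\mu+l+1$. Level $l\ge1$ consists of a writing interval and a transfer interval,
$$\mathcal W_l\triangleq[y_{j_l},y_{j_l-1}],\qquad\mathcal X_l\triangleq[y_{j_l-1},y_{j_{l-1}}].$$
Let $\sigma_l$ and $\sigma_l'$ be the symmetric tent functions on these intervals with integrals $1$ and $\log M_l$, respectively. By Lemma 5, their heights and slopes are bounded by an absolute constant.

For $a\in[M_l]$, let $\gamma_l$ equal $g_l(a)/(M_lM_{l-1})$ within distance $1/(4M_l)$ of $a/M_l$. Interpolate linearly between these intervals and extend by constants. Then $\gamma_l$ is $2$-Lipschitz and takes values in $[0,1/M_l]$.

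The registers are $\xi=(\xi^0,\xi^1)$, with superscripts read modulo two. Define $\Phi(y,\xi)$ by
$$(\Phi^l,\Phi^{l-1})\triangleq\begin{cases}\big(0,\ \sigma_l(y)\gamma_l(\xi^l)\big),&y\in\mathcal W_l,\\ \sigma'_l(y)\big(-3\xi^l,\ \xi^{l-1}\big),&y\in\mathcal X_l,\end{cases}$$
and set $\Phi=0$ for $y\ge y_0$. Starting from $\xi(0)=X(0)=0\in\mathbb R^2$, let
$$\dot\xi=(\dot y)_+\Phi(y,\xi)-8(\dot y)_-\xi,\qquad\dot X=-X+\rho\xi.\tag{15}$$
On an upswing, level $l$ reads an address from one register, writes the table entry into the other at small amplitude, and amplifies it.

**Lemma 6.** *There is an absolute constant $\lambda\ge1$ such that, for every $\mu$ and all tables, the curve*
$$q_0(t)\triangleq\tfrac12(\rho,X^0,X^1,0,\dots,0)(t/\lambda)\in\mathbb R^n\tag{16}$$
*is a target satisfying Assumption 1. Moreover, $\|\xi\|,\|X\|\le1$ at all times.*

*Consider the upswing from $y_{j_L}$, $L\ge1$, and define $A_L\triangleq0$ and $A_{l-1}\triangleq g_l(A_l)$. On this upswing,*
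$$|\xi^l-A_l/M_l|\le1/(4M_l)\quad\text{when }y=y_{j_l},\qquad0\le l\le L.\tag{17}$$
*Up to the start of this upswing, the trajectory depends only on $g_1,\dots,g_{L-1}$.*

*Proof:* See the Appendix. ∎

### B. The Lower Bound

The next lemma shows that a limited memory cannot anticipate the last lookup. This holds even if the memory initially contains arbitrary information about all tables below the top one.

**Lemma 7.** *Let $g_1,\dots,g_L$ be independent uniformly random tables, with $A_l$ as in Lemma 6. Suppose that $Z_L$ is a function of $g_1,\dots,g_{L-1}$, and that $Z_{l-1}$ is a function of $(Z_l,A_{l-1})$ for $2\le l\le L$. Suppose also that each $Z_l$ takes values in a set of size at most $e^{\mathsf h_l}$. Then any function of $Z_1$ equals $A_0$ with probability at most*
$$\frac12+\sum_{l=1}^{L-1}\sqrt{\frac{\mathsf h_{l+1}}{2M_l}}.$$

*Proof:* See the Appendix. ∎

**Theorem 2.** *Let $n\ge3$. There are an absolute constant $\delta_0>0$ and a constant $c>0$, depending only on $n$, such that every $\delta_0$-accurate protocol (3) satisfies*
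$$K\ge\frac{cD}{k\log(Np)}.$$
*This remains true if (4) is required only for $h_i=0$ and agents starting at rest at the origin, and if the ultimate bound on $z_i$ is relaxed to $2^{Np}$.*

*Proof:* Take $k=1$ and $\delta_0\triangleq\rho_0/(200\lambda)$. Let $\mu\triangleq\lceil C_1\log(Np)\rceil$, and suppose that an accurate protocol has $K\le D/(C_2\mu)$. The constants $C_1,C_2\ge1$ will be chosen large in terms of $n$. In particular, $K\le N$.

Draw all tables independently and uniformly, and use the target (16). Fix $L\ge2$. On the upswing from $y_{j_L}$, let $s_l$ be the time at which $y=y_{j_l}$, measured in the time variable of (16). These times are deterministic. Lemma 5 gives
$$T_l\triangleq s_0-s_l\le Cl(\mu+l).$$

Let $Z(t)$ collect $\xi$, $X$, and all $(Q_i,z_i)$. Its dimension is at most $CNp$. Put $R\triangleq2^{Np+1}$. Let $\mathcal E_L$ be the event that, throughout $[s_L,s_0]$, we have $\|Z\|\le R$ and $\|Q_i-Q_0\|\le2\delta_0$ for all $i$. For each sequence of tables, accuracy implies that $\mathcal E_L$ holds for all large $L$. Hence $\Pr(\mathcal E_L)\to1$.

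*Step 1: Reduction to finite memories.* By (17), on the writing interval within $[s_l,s_{l-1}]$, the quantity $\gamma_l(\xi^l)$ equals $A_{l-1}/(M_lM_{l-1})$. Substitute this number for $\gamma_l(\xi^l)$ in (15). The resulting equation for $Z$ is globally $CK$-Lipschitz and depends on the tables only through $A_{l-1}$. Thus
$$Z(s_{l-1})=\Psi_l\big(Z(s_l),A_{l-1}\big),$$
where $\Psi_l$ is a deterministic map with Lipschitz constant $e^{CK(T_l-T_{l-1})}$ in its first argument.

With this same constant $C$, let $\operatorname{rd}_l$ clip each coordinate to $[-R,R]$ and round it to a grid of mesh $\delta_02^{-l}e^{-CKT_l}$. Define
$$Z_L\triangleq\operatorname{rd}_L(Z(s_L)),\qquad Z_{l-1}\triangleq\operatorname{rd}_{l-1}\big(\Psi_l(Z_l,A_{l-1})\big)\quad(2\le l\le L).$$
On $\mathcal E_L$, clipping does not increase the distance to the true state. The rounding at level $l$ contributes at most $\delta_02^{-l}$ to the error at time $s_0$. Therefore
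$$\|\Psi_1(Z_1,A_0)-Z(s_0)\|\le\delta_0\quad\text{on }\mathcal E_L.\tag{18}$$

By Lemma 6, $Z_L$ depends only on $g_1,\dots,g_{L-1}$. Lemma 7 applies with
$$\mathsf h_l\le CNp\,(\log R+l+KT_l)\le C(Np)^2(\mu+l)^2.$$
The sum in that lemma is at most $CNp\,2^{-\mu/4}$, which is at most $1/4$ for large $C_1$. Consequently, for every $L$, no function of $Z_1$ predicts $A_0$ with probability above $3/4$.

*Step 2: The last bit does not reach depth $D$ in time.* Compare the two solutions on $[s_1,s_0]$ that define $\Psi_1(Z_1,0)$ and $\Psi_1(Z_1,1)$. They start from the same state. Their registers differ by at most $1/2$, so their target states differ by at most $1$.

Let $\Delta_r(t)$ be the largest difference at time $s_1+t$ between the states $(Q_i,z_i)$ of agents of depth at least $r$. By (3),
$$\Delta_0(t)\le K\int_0^t(1+\Delta_0(s))\,ds,\qquad\Delta_r(t)\le K\int_0^t\Delta_{r-1}(s)\,ds\quad(r\ge1).$$
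Thus $\Delta_0(t)\le e^{Kt}-1$, and iteration gives
$$\Delta_D(T_1)\le\sum_{j>D}\frac{(KT_1)^j}{j!}\le\sum_{j\ge1}\left(\frac{eKT_1}D\right)^j\le\delta_0.\tag{19}$$
The last inequality holds for large $C_2$, because $KT_1/D\le C/C_2$.

*Step 3: Decoding.* Let $\tilde Q$ be the physical state of a fixed agent of depth $D$ in $\Psi_1(Z_1,0)$. It is a function of $Z_1$ alone. On $\mathcal E_L$, (18) and (19) give $\|\tilde Q-Q_0(s_0)\|\le4\delta_0$.

Define $\Lambda(q,\dot q)\triangleq2(q^{(2)}+\lambda\dot q^{(2)})$, where $q^{(2)}$ is the second spatial coordinate. This functional has norm at most $4\lambda$. By (15) and (16), $\Lambda(Q_0(s_0))=\rho_0\xi^0$. Hence (17) yields
$$\Big|\Lambda(\tilde Q)-\frac{\rho_0A_0}2\Big|\le\frac{\rho_0}8+16\lambda\delta_0<\frac{\rho_0}4\quad\text{on }\mathcal E_L .$$
Comparing $\Lambda(\tilde Q)$ with $\rho_0/4$ therefore recovers $A_0$ with probability tending to one. This contradicts Step 1. Thus $K>D/(C_2\mu)$, which proves the theorem. ∎

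### C. Consequences

**Corollary 1.** *Let $n\ge3$, $0<\delta\le\delta_0$, and $p\ge p_0(n,\delta)$. Under Assumptions 1–3, (1) holds for all connected rooted graphs and all $k\ge1$, with constants depending only on $n$ and $\delta$. For fixed $p$ and $k$, the optimal gain is bounded on a family of graphs if and only if $D=O(\log N)$ on that family.*

*Proof:* Combine Theorems 1 and 2 with $K\ge1$. ∎

*Remark 2.* With one measuring agent, the smallest eigenvalue of the interaction matrix used in [1] is at most $1/N$ on every graph, as testing with a constant vector shows. Gain conditions proportional to an inverse power of this eigenvalue therefore diverge even on families where $K^*$ is bounded.

Call a protocol *symmetric* if its laws and initial internal states are invariant under all automorphisms of $G$ that fix the root. A permutation-equivariant GNN protocol with common gains and a common initialization is an example.

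**Corollary 2.** *Let $n\ge3$, $0<\delta\le\delta_0$, and $k=1$. Let $G$ be the complete binary tree of depth $D$, with its usual root. Every symmetric $\delta$-accurate protocol of gain $K$ has order*
$$p\ge\frac{N^{c'/K}}{\log_2(N+1)},$$
*where $c'>0$ depends only on $n$. Without symmetry, there are $\delta$-accurate protocols whose gain and order are both independent of $N$.*

*Proof:* Take $h_i=0$ and start all agents at rest at the origin. By uniqueness of solutions, agents of equal depth have equal states. These states obey a protocol of the same order and gain on a path with $D+1$ nodes. Theorem 2 gives $(D+1)p\ge e^{cD/K}$, and $N=2^{D+1}-1$. The second assertion follows from Theorem 1. ∎

## VIII. Conclusion

For bounded Lipschitz targets in three or more dimensions, measured by one agent, the optimal gain of the protocols (3) at a fixed small accuracy has order $1+D/(k\log(Np))$ once $p\ge p_0$. Message-passing depth reduces the graph-dependent term in proportion to $k$, while memory reduces it only logarithmically. Node-specific weights allow the memory of the whole network to count toward that logarithm.

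The protocol that attains this order uses a known graph, a common clock, and exact communication. Its constants are large, and we do not bound its learning time or its sensitivity to noise. The lower bound grants the protocol all of these advantages. The optimal order for $n\le2$, for smoother targets, and for noisy links remains to be determined.

## Appendix

We use the following elementary estimate twice. For every integer $l\ne0$, the distance from $\sqrt2\,l$ to the integers is at least $1/(4|l|)$. Summing a geometric series over any interval $I$ therefore gives
$$\Big|\sum_{j\in I}\omega_j^{\,l}\Big|\le\frac1{|\sin(\pi\sqrt2\,l)|}\le2|l|.\tag{20}$$

*Proof of Lemma 1:* On triples of registers, define
$$\mathsf A(\eta_1,\eta_2,\eta_3)\triangleq(\varepsilon\omega_j\eta_3,\eta_1,\eta_2),\qquad \mathsf bu\triangleq(u,0,0).$$
The eigenvalues of $\mathsf A$ are the three cube roots of $\varepsilon\omega_j$. Diagonalization shows that $\mathsf A$ has a logarithm $\mathsf L$ with $\|\mathsf L\|\le C_\varepsilon$. Also, $\|(I-\mathsf A)^{-1}\|\le C$. For a constant input, the equation
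$$\dot\eta=\beta_1(t)\,\mathsf L\big(\eta-(I-\mathsf A)^{-1}\mathsf bu\big)$$
performs exactly the update $\eta\mapsto\mathsf A\eta+\mathsf bu$ during the first third of a period. After the update in period $m$,
$$\eta_s=\Big(\frac{\zeta^{s-1}}{1-\varepsilon\omega_j\zeta^3}u\Big)[m],\qquad s=1,2,3.$$
Drive a second copy, gated by $\beta_3$, with the input $(1-\varepsilon\omega_j)^2\sum_{s=1}^3B[s-1]\eta_s$. Its first register holds the required output during the first two thirds of the next period. The Lipschitz bound is immediate. The state bound follows from $\mathsf A^3=\varepsilon\omega_jI$ and from $\|e^{s\mathsf L}\|\le C_\varepsilon$ for $0\le s\le1$. ∎

*Proof of Lemma 2:* For $|\zeta|\le2$,
$$\log E_I(\zeta)=2\sum_{l\ge1}\frac{\varepsilon^l(\zeta^{3l}-1)}l\sum_{j\in I}\omega_j^{\,l}.$$
By (20), its modulus is at most $8\sum_{l\ge1}(8\varepsilon)^l\le128\varepsilon$. Thus $|E_I-1|\le C\varepsilon$ on this disk. Cauchy's estimate gives the coefficient bound. ∎

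*Proof of Lemma 3:* The function
$$\frac1{2\pi}\Big(1-2\sum_{l\ge1}4^{-l}\cos l\varphi\Big)$$
is a smooth positive probability density on the circle. Let $\Theta:[0,1]\to[0,2\pi]$ be the inverse of its distribution function. Then $c(s)\triangleq4e^{\mathrm i\Theta(s)}$ extends to a smooth $1$-periodic function, and $\int_0^1c(s)^l\,ds=-1$ for all $l\ge1$. Put $c_j\triangleq c(\sqrt2\,j)$.

For $|u|\le1/8$, let
$$F(s,u)\triangleq\log(1-u)+\log(1-c(s)u).$$
Expansion in powers of $u$ shows that $F(\cdot,u)$ has mean zero. Its Fourier coefficients are $O(|l|^{-3})$, uniformly in $u$. By (20), the sums $\sum_{j\le r}F(\sqrt2\,j,u)$ are bounded uniformly in $r$. Hence
$$G_r(\zeta)\triangleq\prod_{j\le r}\zeta\big(1-c_j(1-\zeta)\big)$$
is uniformly bounded on $|1-\zeta|\le1/8$.

By Cauchy's estimate, $G_r(e^{\mathrm i\varphi})$ and its first two derivatives in $\varphi$ are uniformly bounded for $|\varphi|\le1/16$. On the whole circle, $|G_r|\le9^r$. Bernstein's inequality bounds the first two derivatives there by $(2r)^29^r\le36^r$.

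Fix a smooth function $\chi$ on the circle, with values in $[0,1]$, that equals $1$ for $|\varphi|\le1/64$ and $0$ for $|\varphi|\ge1/32$. Let $U$ be its convolution with the probability density proportional to $\cos^{2\kappa D}(\varphi/2)$. Then $U$ is a trigonometric polynomial of degree at most $\kappa D$. It takes values in $[0,1]$ and has uniformly bounded $C^2$ norm.

The mass of this density outside $|\varphi|\le1/64$ decays exponentially in $\kappa D$. Choose an absolute even $\kappa$ such that this mass is at most $36^{-D}$ for every $D\ge1$. Then $U(0)\ge1/2$. For $|\varphi|\ge1/16$, the function $U$ and its first two derivatives are at most $C36^{-D}$ in modulus.

Set $\Pi(e^{\mathrm i\varphi})\triangleq e^{\mathrm i\kappa D\varphi}U(\varphi)/U(0)$. Then $W_r=UG_r/U(0)$ equals $1$ at $\varphi=0$ and has uniformly bounded $C^2$ norm for $r\le D$. The Cauchy–Schwarz inequality and Parseval's identity give
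$$\|W_r\|_*\le C\Big(\sum_m(1+|m|)^4|W_r[m]|^2\Big)^{1/2}\le C.\qquad∎$$

*Proof of Lemma 4:* The sampler averages $Q_0(m\tau-s)$ against a probability measure with mass $(1-e^{-1})e^{-j}$ on $[j\tau,(j+1)\tau]$, truncated at $s=m\tau$. By Lemma 2,
$$Y_i[m]=\int_0^{m\tau}Q_0(m\tau-s)\,\nu(ds),$$
where $\nu$ is a real signed measure on $[0,\infty)$ that does not depend on $m$. It has total mass $1$, total variation at most $1+C\varepsilon$, and variation at most $C2^{-j}$ on $[j\tau,(j+1)\tau]$. In particular,
$$\int(e^s-1)\,|\nu|(ds)\le C\tau\le\tfrac12 .$$
The first two assertions follow, using $\|\dot Q_0\|\le2$.

For the third, put $\Delta(s)\triangleq Q_0(m\tau-s)-Q_0(m'\tau-s)$. The target's vector field is $1$-Lipschitz, so
$$\|\Delta(s)-\Delta(0)\|\le(e^s-1)\|\Delta(0)\|,\qquad0\le s\le\tau\min\{m,m'\}.$$
Integrating against $\nu$, whose tail tends to zero, gives $\|Y_i[m]-Y_i[m']-\Delta(0)\|\le\frac12\|\Delta(0)\|+o(1)$. ∎

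*Proof of Lemma 5:* Differentiation gives $\dot H=-2H\dot\rho^2$. Thus $H$ is nondecreasing and remains in $(-1/4,0)$, which implies the first assertion. Each zero of $\dot\rho$ is a strict minimum below $1/\sqrt2$ or a strict maximum above it.

Along a monotone arc, $\log|H|$ decreases by $2\int\dot\rho\,d\rho\le2$. Such an arc cannot converge to an equilibrium, since equilibria have $H\in\{0,-1/4\}$. Hence the oscillation continues forever.

Over a full oscillation, $\log|H|$ decreases by $2\oint\sqrt{H+\rho^2-\rho^4}\,|d\rho|$. As $\rho_0\to0$, this quantity tends, uniformly over all oscillations, to
$$4\int_0^1\rho\sqrt{1-\rho^2}\,d\rho=\frac43 .$$
At a minimum $\rho_j=e^{y_j}$, we have $|H|=\rho_j^2(1-\rho_j^2)$. Therefore $y_j-y_{j+1}\to2/3$ uniformly as $\rho_0\to0$, which proves the second assertion.

On the upswing from $\rho_j$, and while $\rho\le\rho_0\le1/2$, monotonicity of $H$ gives
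$$\dot y^2\ge\Big(1-\frac{\rho_j^2}{\rho^2}\Big)(1-\rho^2-\rho_j^2)\ge\tfrac12\big(1-e^{-2(y-y_j)}\big).$$
The time needed to cross an interval of length $s$ is thus at most $\sqrt2\operatorname{arccosh}(e^s)\le2s+1$. ∎

*Proof of Lemma 6:* On an upswing, $d\xi/dy=\Phi$. Say that the registers *hold $a\in[M_l]$ at level $l\ge1$* if, when $y=y_{j_l}$,
$$|\xi^l-a/M_l|\le\frac1{4M_l},\qquad|\xi^{l-1}|\le\frac1{4M_lM_{l-1}}.$$
At level $0$, require only the first inequality.

Crossing $\mathcal W_l$ adds $g_l(a)/(M_lM_{l-1})$ to $\xi^{l-1}$. Crossing $\mathcal X_l$ multiplies $\xi^{l-1}$ by $M_l$ and $\xi^l$ by $M_l^{-3}$. Since $M_l\ge4$, the registers then hold $g_l(a)$ at level $l-1$, and $\|\xi\|\le1$ throughout.

We now argue by induction over the upswings. Before the upswing from $y_{j_1}$, we have $\xi=0$. Suppose that $j_l\le j<j_{l+1}$ with $l\ge1$. The descent to $y_j$ multiplies $\xi$ by at most
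$$e^{-8(y_0-y_j)}\le e^{-4j}\le M_{l+1}^{-4}.$$
The subsequent partial crossing of $\mathcal X_{l+1}$ multiplies its norm by at most $M_{l+1}$. The registers therefore hold $0$ at level $l$. This proves (17) and $\|\xi\|\le1$, from which $\|X\|\le1$ and $\|\dot X\|\le2$ follow. No table $g_l$ is used before the upswing from $y_{j_l}$, which proves the claim about dependence.

It remains to verify Assumption 1. Put $v\triangleq X+\dot X=\rho\xi$. Then
$$\ddot X=-\dot X+\big(\dot\rho-8(\dot\rho)_-\big)\frac v\rho+(\dot\rho)_+\Phi\Big(\log\rho,\frac v\rho\Big).\tag{21}$$
The map $\Phi$ is bounded and Lipschitz on $\mathbb R\times[-1,1]^2$, with absolute constants. Consider the convex set
$$0<\rho\le1,\qquad|\dot\rho|\le\rho,\qquad\|X+\dot X\|\le\rho,$$
which contains the trajectory. On this set, the derivatives of $\log\rho$ and $v/\rho$ are $O(1/\rho)$, and in (21) they are multiplied by factors that are $O(\rho)$.

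Thus $(\ddot\rho,\ddot X)$ is a $\lambda$-Lipschitz function of $(\rho,X,\dot\rho,\dot X)$ on this set, for an absolute $\lambda\ge1$. Extend it to a globally $\lambda$-Lipschitz map $f_0$, with zero components in the remaining spatial directions. The curve (16) solves the target equation with
$$f(q,\dot q)=\frac{f_0(2q,2\lambda\dot q)}{2\lambda^2}.$$
This map is $1$-Lipschitz, and $\|Q_0\|\le1$. ∎

*Proof of Lemma 7:* For $0\le l\le L-1$, define experiment $l$ as follows. Draw $A_{L-1},\dots,A_l$ uniformly, independently of one another and of the tables. Compute the remaining addresses from the tables, and compute the memories by the given functions.

Experiment $L-1$ has the original distribution of addresses and memories, since $g_L(0)$ is uniform and independent of the other tables. In experiment $0$, the bit $A_0$ is uniform and independent of $Z_1$.

Compare experiments $l$ and $l-1$, where $1\le l\le L-1$. Put $\mathcal Y\triangleq(Z_{l+1},g_1,\dots,g_{l-1})$. In both experiments, $(Z_1,A_0)$ is the same function of $(\mathcal Y,A_l,A_{l-1})$, and $A_l$ is uniform and independent of $(\mathcal Y,g_l)$. The experiments differ only in whether $A_{l-1}$ equals $g_l(A_l)$ or is drawn afresh.

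The relative entropy between the two distributions of this triple is
$$\frac1{M_l}\sum_{a\in[M_l]}I\big(g_l(a);\mathcal Y\big)\le\frac{I(g_l;\mathcal Y)}{M_l}=\frac{I(g_l;Z_{l+1}\mid g_1,\dots,g_{l-1})}{M_l}\le\frac{\mathsf h_{l+1}}{M_l}.$$
Here $I$ denotes mutual information. The first inequality uses the independence of the entries of $g_l$, and the equality uses the independence of the tables. Pinsker's inequality bounds the total variation distance by $\sqrt{\mathsf h_{l+1}/(2M_l)}$. Summing over $l$ completes the proof. ∎
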